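\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\Sh}{\mathcal R}
\newcommand{\Po}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{abstract}
We study safety synthesis for networks of countably many nonlinear discrete-time subsystems with finite input sets, measured states and worst-case disturbances. The assume-guarantee rule for such networks needs local certificates that never fail. We determine exactly how much local failure can be tolerated. Suppose that, under one local policy which randomizes the inputs independently, each constraint $a$ is certified on a finite window of subsystems, and the certificate fails with probability at most $p_a$ per period. These numbers guarantee a deterministic controller that satisfies all constraints forever, in every network with the given windows, if and only if they satisfy Shearer's condition. If each window meets at most $D$ others, $e(D+1)p_a\le1$ suffices. For finite $D$, any fixed multiplicative slack, and a communication graph of finite asymptotic dimension, the controller can be given a range independent of the size of the network. Some assumption on the graph is necessary. For incrementally stable networks with linear small gains, we deduce that safety in the mean under a randomized disturbance feedback yields sure safety after a transient. The margin needed is an $\ell^2$ norm of the input gains times a logarithmic factor. In a stylized traffic network this margin is optimal up to a logarithmic factor.
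\end{abstract}

\title[Safety Controllers from Local Probabilistic Certificates]{Safety Controllers for Infinite Networks from Local Probabilistic Certificates: An Exact Compositionality Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A controller for a road network or a power grid should keep its guarantees when the network grows. One way to ensure this is to design for a network with infinitely many subsystems, where no estimate may depend on their number. Liu, Noroozi and Zamani \cite{LNZ} follow this idea in symbolic control. They build finite abstractions of the subsystems, compute a safety controller for each, and show that the product of these controllers keeps the infinite network safe.

Their last step is an assume-guarantee rule: each subsystem must remain safe against every safe behavior of its neighbors. This is restrictive when several actuators influence one constraint, because it treats cooperating actuators as adversaries. Checking each constraint on a larger window of subsystems creates a new problem, since overlapping windows may demand different values of a shared input. It is often much easier to find a randomized policy under which each constraint is \emph{very likely} to hold. However, a union bound over infinitely many constraints and an infinite horizon gives nothing, and such a policy typically fails somewhere with probability one. This leads to the following question.

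\begin{quote}
\emph{How small must the local failure probabilities be to guarantee a controller under which the whole network never fails?}
\end{quote}

In this paper, we answer it for networks with finite input sets, measured states and worst-case disturbances. The only random quantities are the inputs of a reference policy, and they serve only for the design. We attach to each constraint $a$ a \emph{local risk function}. Its level $p_a$ bounds the probability that, within one period, the constraint is violated or its window fails to return to a home set.

Our main result, Theorem~\ref{thm:exact}, states that the levels guarantee a safety controller in every network with the given windows if and only if they satisfy Shearer's condition from probabilistic combinatorics. No stability, linearity or convexity is assumed. The rule of \cite{LNZ} is the case of one-subsystem windows and zero levels. As with small-gain theorems, necessity refers to the class of all networks with the given local data, and an individual network may be safe beyond the threshold.

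We then make the controller scale-free. Assume that each window meets boundedly many others and that the condition holds with a fixed slack. If the communication graph has finite asymptotic dimension, a bounded range suffices (Theorem~\ref{thm:local} and Corollary~\ref{cor:local}). This covers lattice and planar layouts with windows of bounded diameter. On some other graphs no bounded range suffices (Proposition~\ref{prop:girth}). Finally, we construct risk functions from barrier certificates, from finite-time failure estimates, and from incremental stability, and we apply the results to a traffic network.

\textbf{Related Works.} Compositional safety synthesis by worst-case reasoning is developed in \cite{LNZ,Meyer,Saoud}, and a recent small-gain approach to safety is \cite{Wang}. Compositional barrier certificates for stochastic networks \cite{Anand} bound the probability of failure over a finite horizon. Their randomness lies in the plant, whereas ours lies in the controller and can be removed. Size-independent communication ranges are known for near-optimal linear-quadratic control \cite{Shin,Zhou}.

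Our result is a version for games of the Lov\'asz local lemma \cite{EL} in Shearer's form \cite{Shearer,SS}. The classical lemma does not apply directly, since a disturbance that reacts to past inputs correlates distant constraints. Pegden \cite{Pegden} identified this obstacle and overcame it in sequence games by ordering the bad events in time. Here all constraints are active at once. The dynamic local lemma of \cite{Haeupler} allows an adaptive adversary but resamples variables, whereas an applied input cannot be revised.

The one-step argument that we use, Lemma~\ref{lem:round}, is due to Harvey, Srivastava and Vondr\'ak \cite[Section~4.1]{HSV}. We show that it makes Shearer's region a controlled invariant set, and that no larger region can be used. The latter has no static analogue: for events determined by independent variables, Shearer's condition can be improved already on a cycle of length four \cite{KS,He}. Local constructions for static instances are given in \cite{Csoka} under subexponential growth, and in \cite{BW} under a decomposition hypothesis close to ours and a stronger, polynomial condition on the probabilities. To our knowledge, the exact threshold for games and its attainment, up to any slack, by feedback of bounded range are new.

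\section{Preliminaries}

\emph{Notation:} We write $[a;b]$ for an interval of integers, $\one[\cdot]$ for an indicator, $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. The restriction of $x=(x_i)_{i\in I}$ to $V\subseteq I$ is $x_V$. A function of $x$, or a set of such $x$, is \emph{determined by} $V$ if it depends only on $x_V$.

\subsection{Infinite networks}

\begin{definition}
A \emph{network} has a finite or countable index set $I$. Subsystem $i$ has a nonempty state set $X_i$, a finite nonempty input set $U_i$, and a finite set of neighbors $N_i\ni i$. Each index belongs to finitely many sets $N_j$. With $X=\prod_iX_i$ and $U=\prod_iU_i$, the dynamics are
\[
x(t+1)\in f(x(t),u(t)),\qquad f(x,u)=\prod_{i\in I}f_i(x,u),
\]
where $\varnothing\ne f_i(x,u)\subseteq X_i$ depends only on $(x_{N_i},u_{N_i})$.
\end{definition}

The choice of successor models disturbances or abstraction errors, and may depend on the entire past. The sets $X_i$ are arbitrary, so both concrete networks and their symbolic models are covered. We write $N(V)=\bigcup_{i\in V}N_i$, and $N^s$ for its iterates.

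A \emph{specification} is a set $S=\bigcap_{a\in\A}S_a$, where $S_a\subseteq X$ is determined by a finite nonempty \emph{window} $V_a\subseteq I$. Each subsystem lies in $V_a$ for finitely many $a$. Distinct $a,b\in\A$ are adjacent in the \emph{dependency graph} if $V_a\cap V_b\ne\varnothing$. We denote by $\Gamma_L(a)$ the ball of radius $L$ around $a$ in this graph, and put $\Gamma(a)=\Gamma_1(a)$. Whenever $D\ge1$ appears, it is a finite upper bound on the degrees of this graph.

A \emph{communication graph} $G$ is any locally finite graph on $I$ that joins each subsystem to its neighbors and joins any two subsystems in a common window.

\begin{definition}
A \emph{$T$-periodic safety controller on $H\subseteq X$} is a family of maps $C_0,\dots,C_{T-1}:X\to U$ such that every trajectory with $x(0)\in H$ and $u(t)=C_{t\bmod T}(x(t))$ stays in $S$. It has \emph{range} $R$ if, for each $i$, its $i$-th component is determined by the ball of radius $R$ around $i$ in $G$.
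\end{definition}

\subsection{Local risk functions}

A \emph{reference policy} assigns to each $i$ a probability distribution $\pi_i(x)$ on $U_i$ that is determined by $N_i$. We write $\E_x$ for the expectation over independent inputs $u_i\sim\pi_i(x)$. All expectations below are finite sums.

\begin{definition}\label{def:risk}
Fix a reference policy and an integer $T\ge1$. Let $B_a(t,\cdot):X\to[0,1]$, $t\in[0;T]$, be determined by $V_a$, and put
\[
g_a(t,x,u)=\sup\{B_a(t+1,x'):\ x'\in f(x,u'),\ u'\in U,\ u'_{V_a}=u_{V_a}\}.
\]
We call $B_a$ a \emph{local risk function of level} $p_a\in[0,1)$ if
\begin{enumerate}
\item[(R1)] $B_a(t,x)<1$ implies $x\in S_a$;
\item[(R2)] $B_a(T,x)<1$ implies $B_a(0,x)\le p_a$;
\item[(R3)] $\E_x\,g_a(t,x,u)\le B_a(t,x)$ for all $x\in S$ and $t<T$.
\end{enumerate}
A network \emph{has levels} $p=(p_a)_{a\in\A}$ if it has such functions for all $a$, with a common policy and a common $T$. Its \emph{home set} is then
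\[
H=\{x\in X:\ B_a(0,x)\le p_a\text{ for all }a\in\A\}.
\]
\end{definition}

\begin{remark}
The function $g_a$ depends only on $t$, $u_{V_a}$ and $x_{N(V_a)}$. For a symbolic model, $B_a$ can therefore be computed by $T$ steps of dynamic programming on one window, maximizing over everything outside it. The rule of \cite{LNZ} is recovered with $V_i=\{i\}$, $T=1$ and $p_i=0$. One takes for $B_i$ the indicator of the complement of the domain of the local controller, and lets $\pi_i$ follow that controller. \hfill$\diamond$
\end{remark}

\subsection{Shearer's condition}

For $q\in[0,\infty)^{\A}$ and finite $F\subseteq\A$, let
\[
Z_F(q)=\sum_{J\subseteq F\text{ independent}}\ \prod_{a\in J}(-q_a),
\]
where a set is independent if it contains no two adjacent elements. In particular $Z_\varnothing=1$, and for $a\in F$,
\begin{equation}\label{eq:rec}
Z_F(q)=Z_{F\setminus\{a\}}(q)-q_aZ_{F\setminus\Gamma(a)}(q).
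\end{equation}

\begin{definition}
The vector $q$ is \emph{admissible on} $W\subseteq\A$ if $Z_F(q)>0$ for all finite $F\subseteq W$. \emph{Shearer's region} $\Sh$ is the set of vectors that are admissible on $\A$.
\end{definition}

Taking $F=\{a\}$ shows that $q\in\Sh$ implies $q_a<1$. An independent set meets a clique at most once, so $Z_F$ is jointly affine in the coordinates of any clique.

Fix a linear order of $\A$. For finite $F\ni a$, let $b_1<\dots<b_n$ be the neighbors of $a$ in $F$. The \emph{children} of the pair $(a,F)$ are the pairs $(b_k,F\setminus\{a,b_1,\dots,b_{k-1}\})$. If $q$ is admissible on $F\setminus\{a\}$, put $r(a,F)=1-Z_F(q)/Z_{F\setminus\{a\}}(q)$. By \eqref{eq:rec} and telescoping,
\begin{equation}\label{eq:ratio}
r(a,F)=q_a\prod_{(b,F')}(1-r(b,F'))^{-1}.
\end{equation}
Here and below, such a product runs over the children of $(a,F)$. This recursion and the next lemma are standard \cite{Shearer,SS,Weitz,HSV}. We include the short proof.

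\begin{lemma}\label{lem:basic}
Let $q,q'\in[0,\infty)^{\A}$.
\begin{enumerate}
\item[(i)] Let $q$ be admissible on a finite set $W$, and let $q'$ differ from $q$ only on a clique. If $Z_W(q')>0$, then $q'$ is admissible on $W$.
\item[(ii)] If $q$ is admissible on $W$ and $q'\le q$, then so is $q'$.
\item[(iii)] If numbers $\bar r(a,F)\in[0,1)$ satisfy $q_a\le\bar r(a,F)\prod_{(b,F')}(1-\bar r(b,F'))$ for all pairs $(a,F)$, then $q\in\Sh$.
\item[(iv)] If $e(D+1)q_a\le1$ for all $a$, then $q\in\Sh$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On the segment from $q$ to $q'$, $Z_W$ is affine and hence positive. Suppose that some $Z_F$ with $F\subseteq W$ vanishes on the segment, and take the first point where this happens. There $Z_{F'}\ge0$ for all $F'\subseteq W$, so by \eqref{eq:rec} $Z_{F'}$ does not increase when $F'$ grows. Thus $Z_F\ge Z_W>0$, a contradiction.

(ii) We may assume that $W$ is finite. Lower one coordinate at a time. By \eqref{eq:rec}, $Z_W$ does not decrease, so (i) applies.

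(iii) Induction on the size of $F$ and \eqref{eq:ratio} give $r(a,F)\le\bar r(a,F)<1$, and hence $Z_F(q)>0$.

(iv) Take $\bar r=1/(D+1)$ in (iii).
\end{proof}

\section{Compositionality Result}

In this section, we characterize the levels that guarantee safety. We start with a single time step.

\begin{lemma}[{\cite{HSV}}]\label{lem:round}
Let the inputs $u_i$ be independent random variables, and let $g_a:U\to[0,\infty)$ be determined by $V_a$. If $(\E g_a)_a$ is admissible on $W\subseteq\A$, then $(g_a(u))_a$ is admissible on $W$ for some $u\in U$.
\end{lemma}

\begin{proof}
Let $W$ be finite. Fix the inputs in its windows one at a time, and follow the vector of conditional expectations of the $g_a$. Fixing $u_i$ changes this vector only on the clique $\{a:i\in V_a\}$. Since $Z_W$ is affine in these coordinates, its average over $u_i$ equals its previous value. Choose a value of $u_i$ for which $Z_W$ does not decrease. By Lemma~\ref{lem:basic}(i), admissibility is preserved.

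For infinite $W$, consider the sets $\{u:Z_F(g(u))>0\}$ with $F\subseteq W$ finite. Each is determined by finitely many inputs, so it is closed in the compact space $U$. By the finite case they have the finite intersection property.
\end{proof}

The following theorem is the main result.

\begin{theorem}\label{thm:exact}
Fix $I$, the neighbor sets $N_i$, the windows $V_a$, and $p\in[0,1)^{\A}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $p\in\Sh$.
\item[(b)] Whenever a network and a specification with these neighbor sets and windows have levels $p$, with some period $T$, there is a $T$-periodic safety controller on the home set.
\end{enumerate}
If (a) fails, there is a counterexample with finite state sets, binary inputs and uncoupled dynamics, in which no controller, even one using the entire past, is safe on the home set.
\end{theorem}

\begin{proof}
Assume (a). For $t\in[0;T]$ let
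\[
Y_t=\{x\in X:\ (B_a(t,x))_{a\in\A}\in\Sh\}.
\]
We have $H\subseteq Y_0$ by Lemma~\ref{lem:basic}(ii), $Y_t\subseteq S$ by (R1), and $Y_T\subseteq H$ by (R2). Let $t<T$ and $x\in Y_t$. By (R3) and Lemma~\ref{lem:basic}(ii), the vector $(\E_xg_a(t,x,u))_a$ lies in $\Sh$. Lemma~\ref{lem:round} gives an input $C_t(x)$ with $(g_a(t,x,C_t(x)))_a\in\Sh$. Every successor $x'$ satisfies $B_a(t+1,x')\le g_a(t,x,C_t(x))$ for all $a$, so $x'\in Y_{t+1}$. Defining $C_t$ arbitrarily outside $Y_t$ proves (b).

Now assume that (a) fails. The idea is to let the disturbance offer fair bets, each of which moves all the risk of one window to an overlapping window.

\emph{Step 1: a tree of bets.} Let $q\notin\Sh$ have finite support and $q_a<1$ for all $a$. Choose an inclusion-minimal finite $F$ with $Z_F(q)\le0$. By \eqref{eq:rec}, $q$ is positive on $F$. The set $F$ is not independent, since otherwise $Z_F(q)=\prod_{a\in F}(1-q_a)>0$. Take adjacent $a,b\in F$. Then
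\[
Z_F(q)=Z_{F\setminus\{a,b\}}(q)-\alpha q_a-\beta q_b,\qquad
\alpha=Z_{F\setminus\Gamma(a)}(q),\quad\beta=Z_{F\setminus\Gamma(b)}(q).
\]
The coefficients $\alpha,\beta$ do not involve $q_a,q_b$, and they are positive by minimality. Put $s=\alpha q_a+\beta q_b$. Define $q^0$ and $q^1$ from $q$ by replacing $(q_a,q_b)$ with $(s/\alpha,0)$ and $(0,s/\beta)$, respectively. Both have the same value of $Z_F$ as $q$, so they lie outside $\Sh$. Both have smaller support than $q$, and
\begin{equation}\label{eq:split}
q=\theta q^0+(1-\theta)q^1,\qquad\theta=\alpha q_a/s.
\end{equation}

Choose a finite set on which $p$ is not admissible, and set the other coordinates of $p$ to zero. Start from this vector and split repeatedly, stopping when some coordinate is at least $1$. Since supports shrink, we obtain a finite binary tree with a vector $q^\nu$ at each node $\nu$. Each inner node has children $\nu0,\nu1$ and a weight $\theta_\nu$ from \eqref{eq:split}. We also give it an \emph{owner} $j(\nu)\in V_a\cap V_b$, where $a,b$ are the two windows used in its split. Thus
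\begin{equation}\label{eq:owner}
q^{\nu0}_a=q^{\nu1}_a=q^\nu_a\quad\text{for every $a$ with } j(\nu)\notin V_a.
\end{equation}

\emph{Step 2: the network.} Let $U_i=\{0,1\}$, and let $X_i$ consist of the nodes and a symbol $\bot$. From a leaf or from $\bot$, the subsystem moves to $\bot$. From an inner node $\nu$, subsystem $i$ moves to the child $\nu u_i$ if $i=j(\nu)$, and nondeterministically to either child otherwise. The reference policy plays $0$ with probability $\theta_\nu$ at an inner node $\nu$, and is arbitrary elsewhere.

Say that window $a$ \emph{agrees on} a node $\nu$ if $x_i=\nu$ for all $i\in V_a$. Let $x\notin S_a$ exactly when $a$ agrees on a node with $q^\nu_a\ge1$. Let $T$ exceed the height of the tree. Put $B_a(t,x)=1$ if some $x_i$, $i\in V_a$, is a node whose depth is not $t$. Otherwise put $B_a(t,x)=\min\{1,q^\nu_a\}$ if $a$ agrees on a node $\nu$, and $B_a(t,x)=0$ if it agrees on none.

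Condition (R1) is clear. If $B_a(T,x)<1$, all states in the window equal $\bot$, so (R2) holds. For (R3) we may assume $B_a(t,x)<1$. Then all successor states in the window are $\bot$ or have depth $t+1$. Since a node has only one parent, $g_a=0$ unless $a$ agrees on an inner node $\nu$. In that case, if $j(\nu)\notin V_a$, then $g_a\le q^\nu_a$ by \eqref{eq:owner}. If $j(\nu)\in V_a$, then $g_a(t,x,u)\le q_a^{\nu u_{j(\nu)}}$, and the right side has expectation $q_a^\nu$ by \eqref{eq:split}. So the network has levels $p$.

\emph{Step 3: every controller fails.} The state in which all subsystems are at the root lies in $H$. Whatever inputs are applied, the disturbance can move all subsystems to the child chosen by the owner. They reach a common leaf $\nu$. There $q^\nu_a\ge1$ for some $a$, and $S_a$ is violated.
\end{proof}

\begin{remark}
The condition $p\in\Sh$ does not involve $T$. Nor does the sufficient condition $e(D+1)p_a\le1$ involve the number of subsystems. The controller does not keep each risk near its level: a risk may come close to $1$, provided the overlapping ones are then small. \hfill$\diamond$
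\end{remark}

\section{Scale-Free Safety Controllers}

The controller of Theorem~\ref{thm:exact} may read the whole state. In this section, we replace it by one that uses local information.

\subsection{A local test for admissibility}

Up to a small loss, admissibility can be checked on balls of a fixed radius. We truncate the recursion \eqref{eq:ratio}, as in \cite{Weitz,HSV}, and average over the truncation depth.

\begin{lemma}\label{lem:glue}
Let $\theta\in(0,1)$, and let $L\ge1$ be an integer with $\theta^L\le(1-\theta)^D$. If $q$ is admissible on every ball $\Gamma_L(a)$, then $\theta^2q\in\Sh$.
\end{lemma}

\begin{proof}
For all pairs $(a,F)$ put $r_0(a,F)=0$ and, recursively,
\[
y_{\ell}(a,F)=\prod_{(b,F')}(1-r_{\ell-1}(b,F'))^{-1},\qquad r_\ell(a,F)=\theta q_a\,y_\ell(a,F).
\]
We claim that for $\ell\in[0;L]$ the numbers $r_\ell$ are well defined and satisfy
\begin{enumerate}
\item[(1)] $r_\ell(a,F)=r_\ell(a,F\cap W)$ whenever $W\supseteq\Gamma_\ell(a)$;
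\item[(2)] $r_\ell(a,F)\le\theta\,r(a,F)$ whenever $q$ is admissible on $F$;
\item[(3)] $0\le r_\ell(a,F)\le\theta$.
\end{enumerate}
This is clear for $\ell=0$. Assume it for $\ell-1$. By (3), $r_\ell$ is well defined and nonnegative. If $W\supseteq\Gamma_\ell(a)$, the children of $(a,F\cap W)$ are the pairs $(b,F'\cap W)$, and $W\supseteq\Gamma_{\ell-1}(b)$. This gives (1). Comparison with \eqref{eq:ratio} gives (2). Finally, (3) follows from (1) with $W=\Gamma_L(a)$, from (2), and from $r(a,F\cap W)<1$.

Let $\bar r=(r_1\cdots r_L)^{1/L}\le\theta$. By the inequality of arithmetic and geometric means,
\[
1-\bar r\ \ge\ \frac1L\sum_{\ell=1}^L(1-r_\ell)\ \ge\ \prod_{\ell=1}^L(1-r_\ell)^{1/L}.
\]
Apply this to the children of $(a,F)$, and write $y_\ell=y_\ell(a,F)$. Since $y_1=1$ and $y_{L+1}\le(1-\theta)^{-D}\le\theta^{-L}$, we get
\[
\bar r(a,F)\prod_{(b,F')}(1-\bar r(b,F'))\ \ge\ \theta q_a\Big(\frac{y_1\cdots y_L}{y_2\cdots y_{L+1}}\Big)^{1/L}\ \ge\ \theta^2q_a.
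\]
Lemma~\ref{lem:basic}(iii) completes the proof.
\end{proof}

\subsection{Controllers of bounded range}

A \emph{$(K,n)$-decomposition} of $G$ is a partition of $I$ into finite blocks, colored with $K$ colors, in which distinct blocks of the same color are at distance more than $n$. Given $\varepsilon>0$, put
\begin{equation}\label{eq:param}
\omega=\frac{2KT}{\ln(1+\varepsilon)},\quad\theta=e^{-1/\omega},\quad L=\lceil D\omega\ln(\omega+1)\rceil,\quad s_{t,c}=(1+\varepsilon)\theta^{2(Kt+c)}.
\end{equation}
For a block $Q$, let $W_Q$ be the union of the balls $\Gamma_{2L}(a)$ over all $a$ with $V_a\cap Q\ne\varnothing$. This set is finite. Fix an order of the finite set $U_Q=\prod_{i\in Q}U_i$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} Computation of $u=C_t(x)$ for $t\in[0;T-1]$.

\smallskip
For $c=1,\dots,K$ in turn, and for all blocks $Q$ of color $c$ in parallel:
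\begin{enumerate}
\item[1.] For $v\in U_Q$ and $a\in W_Q$, let $q^Q_a(v)$ be the expectation of $g_a(t,x,u)$ when the inputs of colors below $c$ have their chosen values, $u_Q=v$, and all other inputs are drawn from the reference policy.
\item[2.] Set $u_Q$ to the first $v$ for which $s_{t,c-1}\,q^Q(v)$ is admissible on $W_Q$. If there is none, use the first element of $U_Q$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:local}
Let a network have levels $p$ and period $T$. Assume that the dependency graph has degree at most $D$, that $(1+\varepsilon)p\in\Sh$ for some $\varepsilon>0$, and that $G$ has a $(K,2L+1)$-decomposition, with $L$ as in \eqref{eq:param}. Then Algorithm 1 defines a $T$-periodic safety controller on $H$, and each input depends on finitely many states. If all blocks have diameter at most $\delta$ in $G$, the controller has range $K(\delta+2L+2)$.
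\end{theorem}

\begin{proof}
Since $1-\theta\ge1/(\omega+1)$, we have $\theta^L\le(\omega+1)^{-D}\le(1-\theta)^D$. So Lemma~\ref{lem:glue} applies. We claim that, if $x(0)\in H$, then
\begin{equation}\label{eq:inv}
s_{t,0}\,(B_a(t,x(t)))_{a\in\A}\in\Sh\qquad\text{for all }t\in[0;T].
\end{equation}
As $s_{t,0}\ge s_{T,0}=1$, this gives $B_a(t,x(t))<1$. Hence $x(t)\in S$ and $x(T)\in H$, and safety for all time follows.

The claim holds for $t=0$. Assume it for some $t<T$, and write $x=x(t)\in S$. Let $q^{(c)}_a$ be the expectation of $g_a(t,x,u)$ when the inputs of colors at most $c$ have their chosen values and the others are random. We show by induction on $c$ that $s_{t,c}\,q^{(c)}\in\Sh$. For $c=0$ this follows from (R3).

Let $c\ge1$ and $s=s_{t,c-1}$. For a block $Q$ of color $c$, the average of $q^Q(v)$ under the reference policy equals $q^{(c-1)}$ on $W_Q$. By Lemma~\ref{lem:round}, step 2 finds an input $u_Q$ for which $s\,q^Q(u_Q)$ is admissible on $W_Q$.

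Consider a ball $\Gamma_L(a)$. Any two subsystems in its windows are within distance $2L+1$ in $G$, so these windows meet at most one block of color $c$. If they meet none, then $q^{(c)}=q^{(c-1)}$ on the ball. If they meet $Q$, then the ball lies in $W_Q$, and $q^{(c)}=q^Q(u_Q)$ on it. In both cases $s\,q^{(c)}$ is admissible on the ball. Lemma~\ref{lem:glue} gives $s_{t,c}\,q^{(c)}=\theta^2s\,q^{(c)}\in\Sh$.

After the last color, $q^{(K)}_a=g_a(t,x,u)\ge B_a(t+1,x(t+1))$ and $s_{t,K}=s_{t+1,0}$. This proves \eqref{eq:inv}.

A block reads only states within distance $2L+2$ of it, and inputs of earlier colors within distance $2L+1$. The locality statements follow by induction on the color.
\end{proof}

The graph $G$ has \emph{finite asymptotic dimension} if there is $K$ such that, for every $n$, it has a $(K,n)$-decomposition with block diameters bounded by some $\delta(n)<\infty$. Lattices have this property, as do planar graphs and all graphs that exclude a fixed finite minor \cite{Bonamy}. The property is preserved when one joins all vertices within a fixed distance.

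\begin{corollary}\label{cor:local}
Let a network have levels $p$ and period $T$, with dependency degree at most $D$ and $(1+\varepsilon)p\in\Sh$ for some $\varepsilon>0$.
\begin{enumerate}
\item[(i)] There is a safety controller on $H$ in which each input depends on finitely many states.
\item[(ii)] If $G$ has finite asymptotic dimension, there is one whose range depends only on $D,T,\varepsilon,K$ and $\delta(\cdot)$.
\item[(iii)] Let $I=\Z^d$, and let $G$ join the sites with $|i-j|\le w$. If the state sets are finite, and the dynamics, policy, windows and risk functions are translation invariant, there is a spatially periodic one given by a finite table.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), choose a root in each component of $G$, take the annuli of width $2L+2$ around it as blocks, and color them alternately with $K=2$ colors. Part (ii) is immediate. For (iii), take cubes of side $w(2L+1)$, colored by the parities of their positions with $K=2^d$ colors, and use the same order of $U_Q$ in every cube.
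\end{proof}

The assumption on $G$ in (ii) cannot be dropped. The example is a form of the sinkless orientation problem \cite{Balliu}, and the proof uses the game method of Marks \cite{Marks}.

\begin{proposition}\label{prop:girth}
There is a network with finite state sets, $D=16$, $T=1$ and levels satisfying $5p\in\Sh$, and a communication graph of bounded degree, for which no safety controller on $H$ has bounded range.
\end{proposition}

\begin{proof}
Take a disjoint union of finite $16$-regular graphs whose girths tend to infinity. The subsystems are the edges, window $V_v$ consists of the edges at the vertex $v$, and $G$ is the line graph. Edge $i=\{v,v'\}$ has inputs $v,v'$ and states $\mathrm{off},\mathrm{on},v,v'$. From $\mathrm{on}$ it moves to $u_i$, and we then say that it points to $u_i$. From any other state it moves to $\mathrm{off}$. A vertex is unsafe if at least $8$ of its edges point to it and none points away.

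Use uniform inputs, $B_v(1,x)=\one[x\notin S_v]$ and $B_v(0,x)=\max\{2^{-8},B_v(1,x)\}$. The levels are $2^{-8}$, and $5p\in\Sh$ by Lemma~\ref{lem:basic}(iv). Every on/off configuration lies in $H$.

Consider a controller of range $R$ at time $0$, on a component of girth greater than $2R+2$. For an edge $i=\{v,v'\}$ that is on, play the following game. For $\ell=1,\dots,R$, the first player sets to on or off the edges at distance $\ell$ from $i$ on the side of $v$. The second player then does so on the side of $v'$. Say that $i$ \emph{can be pushed to} $v$ if the second player can force $u_i=v$. If not, the first player can force $u_i=v'$, and the same strategy shows that $i$ can be pushed to $v'$.

There are $8$ edges per vertex, so some vertex $v$ has at least $8$ edges that can be pushed to it. Switch these on. Switch off the other edges at $v$ and the branches behind them. Now run the pushing strategies simultaneously. This is possible because the first player's move in round $1$ consists of the other edges at $v$, and its move in round $\ell>1$ consists of the layers $\ell-1$ of the other branches. All edges at $v$ that are on then point to $v$, so $v$ is unsafe.
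\end{proof}

\subsection{A greedy controller}

The work of a block in Algorithm 1 does not depend on the size of the network when the blocks are bounded, but it can be exponential in the sizes of $Q$ and $W_Q$. For smaller levels there is a much cheaper controller with memory. It combines the potential method of \cite{ES} with bookkeeping of the kind used for static instances in \cite{BMU,BW}.

\begin{proposition}\label{prop:greedy}
Let a network have levels $p$. Partition $I$ into finite blocks, and let $n_Q$ be the number of $a\in\A$ whose window meets $Q$. Assume that
\[
p_a\prod_{Q:\,Q\cap V_a\ne\varnothing}n_Q<1\qquad\text{for all }a\in\A.
\]
Assume also that $I$ is partitioned into $\chi$ classes, none of which meets a window twice. Then safety from $H$ is enforced by a controller that stores one number per intersecting pair of a window and a block. It uses $\chi$ rounds of communication inside windows per time step, whatever the value of $T$.
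\end{proposition}

\begin{proof}
At the start of each period, set the stored numbers $M_{Q,a}$ to $1$. Within a time step, the classes choose their inputs in turn. Let $q_a$ be the current conditional expectation of $g_a$, and let $q_a(v)$ be its value after also fixing $u_i=v$. Subsystem $i\in Q$ chooses $v$ in the support of $\pi_i(x)$ to minimize
\[
\sum_{a:\,i\in V_a}M_{Q,a}\,\frac{q_a(v)}{q_a},
\]
where $0/0=1$. It then replaces each of these $M_{Q,a}$ by the corresponding summand. Subsystems of the same class touch different windows.

Each ratio has mean $1$, so $\sum_aM_{Q,a}$ never increases within a period. Hence $M_{Q,a}\le n_Q$. The inequality $q_a\le p_a\prod_QM_{Q,a}$ holds initially and is preserved by these updates. At the end of a time step it gives $B_a(t+1,x(t+1))\le q_a<1$ for all $a$. So $x(t+1)\in S$, and by (R3) the inequality holds at the start of the next step. At the end of the period, (R2) gives $x(T)\in H$.
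\end{proof}

\section{Construction of Local Risk Functions}

\subsection{Barrier certificates}

The usual drift inequality for stochastic barrier certificates gives risk functions directly.

\begin{proposition}\label{prop:barrier}
Let $\Phi_a:X\to[0,\infty)$ be determined by $V_a$, with $\Phi_a\ge1$ outside $S_a$. Assume that, for some $\lambda\in(0,1)$ and $\eta>0$, and for all $a$ and all $x\in S$,
\[
\E_x\sup\{\Phi_a(x'):x'\in f(x,u'),\ u'_{V_a}=u_{V_a}\}\le\lambda\Phi_a(x)+\eta.
\]
Put $\vartheta=\sqrt{\eta/(1-\lambda)}$. If $2e(D+1)\vartheta<1$, then the network has levels $p_a=2\vartheta$, Corollary~\ref{cor:local} applies, and $H\supseteq\{x:\Phi_a(x)\le\vartheta\text{ for all }a\}$.
\end{proposition}

\begin{proof}
Let $T\ge1$ be the least integer with $\lambda^T\le\vartheta$. Put $\alpha_0=1$, $\alpha_t=\lambda^{T-t}/\vartheta$ for $t\in[1;T]$, and $\beta_t=\eta\sum_{s=t+1}^T\alpha_s$. Then $\alpha_t\ge1$, $\lambda\alpha_{t+1}\le\alpha_t$ and $\beta_0\le\vartheta$. The function $B_a(t,x)=\min\{1,\alpha_t\Phi_a(x)+\beta_t\}$ therefore satisfies (R1) and (R3). If $B_a(T,x)<1$, then $\Phi_a(x)\le\vartheta$, and this implies $B_a(0,x)\le2\vartheta$. Lemma~\ref{lem:basic}(iv) gives the slack.
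\end{proof}

\subsection{Finite-time failure estimates}

For bounded $\varphi:X\to\mathbb R$ determined by a finite set $V$, define
\[
(\Po\varphi)(x)=\E_x\sup_{x'\in f(x,u)}\varphi(x').
\]
This function is determined by $N(V)$. The operator $\Po$ is monotone, subadditive and positively homogeneous, and it fixes constants. The number $\Po^m\one[\cdot\notin S_a](x)$ is the worst-case probability, over disturbances that react to the past, that the reference policy violates $S_a$ at time $m$.

\begin{theorem}\label{thm:sure}
Let $m\ge1$, let $S_a$ be determined by a finite nonempty set $J_a$, and assume that the windows $V_a=N^{2m}(J_a)$ have dependency degree at most $D$. Assume that, for all $a$ and all $x\in X$,
\begin{equation}\label{eq:zeta}
\Po^m\one[\cdot\notin S_a](x)\le\zeta:=\frac1{16e^2(D+1)^2m}.
\end{equation}
Then there is a deterministic controller under which every trajectory, from every initial state, lies in $S$ at all times $t\ge m$. It is $m$-periodic from time $m$ on, and has the locality properties of Corollary~\ref{cor:local} with $T=m$ and $\varepsilon=1$.
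\end{theorem}

\begin{proof}
Fix $a$, and put $\varphi=\one[\cdot\notin S_a]$ and $\vartheta=\sqrt{m\zeta}$. For $t\in[0;m]$ define
\[
\varphi_t=\sum_{s=0}^{m-1-t}\Po^s\varphi,\qquad\psi=\one[\varphi_0>\vartheta],\qquad B_a(t,\cdot)=\min\{1,\varphi_t+\Po^{m-t}\psi\}.
\]
These functions are determined by $N^{2m-1}(J_a)$. Inputs outside $V_a$ do not affect those coordinates in one step, so $\E_xg_a(t,x,u)=(\Po B_a(t+1,\cdot))(x)$. Since $\Po\varphi_{t+1}\le\varphi_t$, condition (R3) holds.

For $t<m$ we have $\varphi_t\ge\varphi$. If $B_a(m,x)<1$, then $\varphi(x)\le\varphi_0(x)\le\vartheta<1$. This proves (R1). Moreover,
\[
\Po^m\psi\le\vartheta^{-1}\sum_{s=0}^{m-1}\Po^s\Po^m\varphi\le m\zeta/\vartheta=\vartheta.
\]
So $\psi(x)=0$ implies $B_a(0,x)\le2\vartheta$, which is (R2) with $p_a=2\vartheta$. By \eqref{eq:zeta} and Lemma~\ref{lem:basic}(iv), $2p\in\Sh$. Theorem~\ref{thm:local} gives a safety controller on $H$.

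It remains to reach $H$. The functions $\Po^{m-t}\psi$ are risk functions of level $2\vartheta$ for the trivial specification $S_a=X$, and their home set is $X$. Use Algorithm 1 with these functions for the first $m$ steps. By \eqref{eq:inv}, $\psi(x(m))=0$ for every $a$, so $x(m)\in H$.
\end{proof}

\begin{remark}
Consider $\Z^d$ with $N_i\subseteq\{j:|i-j|\le1\}$ and one constraint on each subsystem. Merge the constraints in cubes of side $4m$. Then $D+1\le3^d$, and the failure probabilities grow by a factor of at most $(4m)^d$. So a failure probability of at most $(16e^2\,36^d\,m^{d+1})^{-1}$ per subsystem at time $m$, from every initial state, can be brought down to zero by a controller of bounded range. \hfill$\diamond$
\end{remark}

\subsection{Incrementally stable networks}

We now combine these results with symbolic models of the kind built in \cite{LNZ}. Let $x_i=(\xi_i,d_i)$, where $\xi_i$ lies in a compact set $\Xi_i\subseteq\mathbb R^{n_i}$ and $d_i\in\mathcal D_i$ is a measured disturbance. The next value of $d_i$ is arbitrary, and $\xi_i^+=\phi_i(\xi,d,u)\in\Xi_i$ depends only on the coordinates in $N_i$. We assume incremental stability with nonnegative linear gains, and a small-gain condition:
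\begin{equation}\label{eq:iss}
\begin{gathered}
|\phi_i(\xi,d,u)-\phi_i(\xi',d,u')|\le\sum_{j\in N_i}\big(\Lambda_{ij}|\xi_j-\xi'_j|+b_{ij}\one[u_j\ne u_j']\big),\\
\sum_{j\in N_i}\Lambda_{ij}\le\lambda<1.
\end{gathered}
\end{equation}
The matrices $\Lambda$ and $b$ are zero for $j\notin N_i$. Constraint $a$ is $h_a(\xi_{i(a)})\le0$, where $h_a$ is $1$-Lipschitz.

\begin{theorem}\label{thm:mean}
Assume \eqref{eq:iss}, and let the reference policy depend only on $d$. Let $m\ge1$, let the windows $N^{2m}(\{i(a)\})$ have dependency degree at most $D$, and let $\varpi\ge0$ and $\sigma>0$ satisfy
\[
\sum_{s=0}^{m-1}\sum_j\big((\Lambda^sb)_{ij}\big)^2\le\sigma^2\qquad\text{for all }i.
\]
Suppose that the constraints hold in the mean with margin $\mu$, that is, $\Po^mh_a\le-\mu$ on $X$ for all $a$, where
\[
\mu\ge2\varpi+\sigma\sqrt{\ln\big(4e(D+1)\sqrt m\big)}.
\]
Then a deterministic controller enforces all constraints at all times $t\ge m$, from every initial state. It has bounded range if $G$ has finite asymptotic dimension. If $\varpi>0$ and the sets $\mathcal D_i$ are finite, it is a network of finite-state machines.
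\end{theorem}

\begin{proof}
Fix $a$, and put $i=i(a)$ and $v_s=\Po^sh_a$. The law of $u$ does not depend on $\xi$, so \eqref{eq:iss} and induction give
\[
|v_s(\xi,d)-v_s(\xi',d)|\le\sum_j(\Lambda^s)_{ij}|\xi_j-\xi_j'|.
\]
Hence the function $u\mapsto\sup_{d'}v_s(\phi(\xi,d,u),d')$ changes by at most $(\Lambda^sb)_{ij}$ when $u_j$ changes. Its mean is $v_{s+1}(\xi,d)$.

We use the bounded differences inequality \cite{McD}. If a function $Y$ of finitely many independent variables changes by at most $c_j$ with the $j$-th variable, then $\E e^{\tau Y}\le\exp(\tau\E Y+\tau^2\sum_jc_j^2/8)$ for $\tau>0$. Thus
\[
\Po e^{\tau v_s}\le\exp\Big(\tau v_{s+1}+\frac{\tau^2}8\sum_j\big((\Lambda^sb)_{ij}\big)^2\Big),
\]
and by iteration $\Po^me^{\tau h_a}\le\exp(-\tau\mu+\tau^2\sigma^2/8)$. With $\tau=4(\mu-2\varpi)/\sigma^2$ we obtain
\begin{equation}\label{eq:tail}
\Po^m\one[h_a>-2\varpi]\le\exp\big(-2(\mu-2\varpi)^2/\sigma^2\big)\le\zeta.
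\end{equation}

Choose a $(1-\lambda)\varpi$-net $\hat\Xi_j\subseteq\Xi_j$, finite if $\varpi>0$ and equal to $\Xi_j$ if $\varpi=0$. Define a symbolic network by rounding $\phi_j$ to this net, and let $\hat\Po$ be its operator. Under equal inputs and disturbances, \eqref{eq:iss} preserves the relation $\sup_j|\xi_j-\hat\xi_j|\le\varpi$. On related states, $h_a(\hat\xi_i)>-\varpi$ implies $h_a(\xi_i)>-2\varpi$. Induction on $s$ therefore gives
\[
\hat\Po^s\one[h_a>-\varpi](\hat\xi,d)\le\Po^s\one[h_a>-2\varpi](\xi,d)
\]
on related states. Take $s=m$ and $\xi=\hat\xi$. By \eqref{eq:tail}, Theorem~\ref{thm:sure} applies to the symbolic network with the constraints $h_a\le-\varpi$.

The controller rounds $\xi(0)$, runs the controlled symbolic network with the measured disturbances, and applies the same inputs to the plant. For $t\ge m$ we get $h_a(\xi_i(t))\le h_a(\hat\xi_i(t))+\varpi\le0$.
\end{proof}

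\section{Case Study}

\subsection{Road traffic network}

Consider a stylized corridor with cells and signals indexed by $\Z$. The state $\xi_i$ is the deviation of the density in cell $i$ from its nominal value. Signal $j$ has two phases $u_j\in\{-1,1\}$ and feeds the next $\Delta$ cells. The measured demand $d_{ji}\in[-1,1]$ describes how the inflow to cell $i$ differs between the two phases. The dynamics are
\[
\xi_i^+=\kappa\xi_i+\gamma\xi_{i-1}+\beta\sum_{j=i-\Delta}^{i-1}d_{ji}u_j.
\]
We assume that $\beta>0$, $0<\kappa<1$, $0\le\gamma\le\min\{\kappa,(1-\kappa)/2\}$, and $\Delta=3n$ for an integer $n\ge1$. Put $\lambda=\kappa+\gamma$ and $\nu=\kappa-\gamma$, so that $1-\nu^2\le3(1-\lambda^2)$. The state sets $|\xi_i|\le\beta\Delta/(1-\lambda)$ are invariant. We seek the least $w$ for which $|\xi_i|\le w$ can be enforced in all cells after a fixed transient.

\subsection{Compositional safety controller synthesis}

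Use uniform inputs and the constraints $\pm\xi_i-w\le0$. Each row of $b$ has Euclidean norm $2\beta\sqrt\Delta$, so we may take $\sigma^2=4\beta^2\Delta/(1-\lambda^2)$. For $m=\lceil(1-\lambda)^{-1}\ln(\Delta/(1-\lambda))\rceil$,
\[
\Po^m(\pm\xi_i-w)=\pm(\Lambda^m\xi)_i-w\le\beta-w.
\]
The windows are the intervals $[i-2m\Delta;i]$, each used twice, so $D+1\le10m\Delta$. Theorem~\ref{thm:mean} with $\varpi=0$ gives a controller of bounded range that achieves
\begin{equation}\label{eq:upper}
w=\beta+2\beta\sqrt{\frac{\Delta\,\ln(40e\,m^{3/2}\Delta)}{1-\lambda^2}}.
\end{equation}

\subsection{Comparison with other controllers}

Call a controller \emph{decentralized} if $u_j$ depends only on the present and past values of $\xi_j$ and of the demands $d_{ji}$ at signal $j$. This includes product controllers of the form used in \cite{LNZ}.

\begin{proposition}
If a deterministic controller enforces the bound $w$ from $\xi(0)=0$ after a fixed transient, then $w\ge\beta\sqrt{\Delta/(6(1-\nu^2))}$. If the controller is decentralized, then $w\ge\beta(\Delta-1)/\sqrt{32(1-\nu^2)}$.
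\end{proposition}

\begin{proof}
All demands not mentioned below are zero, so $\xi_i=0$ for $i\le0$. On an interval of cells $[1;k]$ the free dynamics are given by a matrix $A$ with $\|Ay\|\ge\nu\|y\|$.

The $n$ signals in $[1-n;0]$ all feed the cells $[1;2n+1]$. Let $y$ be the state of these cells. At each time, choose the $n$ demand vectors successively, each orthogonal to $Ay$ and to the earlier ones. This imposes at most $n$ linear equations on each vector. A vertex of the corresponding section of $[-1,1]^{2n+1}$ has at least $n+1$ entries equal to $\pm1$. With these choices, $\|y^+\|^2\ge\nu^2\|y\|^2+\beta^2n(n+1)$ for all inputs. Letting time grow gives $(2n+1)w^2\ge\beta^2n(n+1)/(1-\nu^2)$, which implies the first bound.

The $\Delta-1$ signals in $[2-\Delta;0]$ all feed cells $1$ and $2$. Write $(\xi_1,\xi_2)=\sum_jy_j$, where $y_j(0)=0$ and $y_j^+=Ay_j+\beta u_j(d_{j1},d_{j2})$. Under a decentralized controller, $y_j$ depends only on the demands at signal $j$, because $\xi_j=0$. Choosing these as unit vectors orthogonal to $Ay_j$ gives
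\[
\|y_j(t)\|^2\ge\beta^2(1-\nu^{2t})/(1-\nu^2).
\]
Fix $t$. For each $j$, one of the four signed coordinates of $y_j(t)$ is at least $\|y_j(t)\|/\sqrt2$. At least $(\Delta-1)/4$ signals share the same signed coordinate. Set the demands of the other signals to zero, and let $t\to\infty$.
\end{proof}

Thus \eqref{eq:upper} is within a factor $O\big(\sqrt{\ln(\Delta/(1-\lambda))}\big)$ of the best centralized controller. For fixed $\beta,\kappa,\gamma$ it grows like $\sqrt{\Delta\ln\Delta}$, whereas every decentralized controller needs a width of order $\Delta$.

\section{Conclusion}

We showed that local probabilistic certificates can be composed into a sure, infinite-horizon safety guarantee for an infinite network with finite input sets. For given windows, Shearer's condition is the weakest condition on the levels under which this is always possible. With slack, bounded dependency degree and finite asymptotic dimension, a controller of bounded range suffices. The method takes the reference policy as given, and the range bound of Theorem~\ref{thm:local} grows with the period. We leave open whether this growth is necessary near the threshold.

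\end{document}
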